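# Regression Oracles for Constrained Bandits: The Price of a Safety Filter

Claude

*Autonomous unpublished manuscript*

**Keywords:** Constrained Bandits, Regression Oracles, Confidence Intervals, Safety Filters.

## Summary

In a constrained bandit, a safety check or a budget controller decides which proposals are played, and hence which data the learner sees. Such a filter can defeat randomized exploration. Confidence intervals survive it, but efficient constructions have required special structure in the reward class. We construct confidence intervals for an arbitrary class from black-box access to a weighted online regression oracle, with no control over which points are labelled. We then determine, up to constants, the best regret that any oracle-based algorithm can achieve behind a filter.

## Contribution(s)

1. We reduce confidence intervals to weighted online regression. They are accurate on average even at adversarial points that are never labelled.
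   **Context:** Earlier oracle-based intervals need linearity, a bounded eluder dimension or distributional assumptions.
2. We find the optimal trade-off between oracle queries and regret behind a filter. We also show that the usual unweighted oracle does not permit sublinear regret.
   **Context:** Earlier reductions from constrained bandits to regression control their own sampling distribution.

## Abstract

We study contextual bandits with $K$ actions and $T$ rounds in which an arbitrary filter sees each proposed action and may reject it. The reward class is available only through $N$ queries to a weighted online regression oracle with regret $R$. For every $N$ between a fixed polynomial and $e^{\Theta(R)}$, we prove that the minimax regret on accepted rounds is
$$\Theta\Big(\min\Big\{T,\;R\sqrt{KT/\log N}\Big\}\Big).$$
Without a filter, $\mathcal O(\sqrt{KTR})$ is achievable. A filter therefore costs an efficient algorithm a factor of $\sqrt R$, up to logarithms, and removing that factor takes exponentially many queries. With the usual unweighted oracle, polynomially many queries leave linear regret once $R\gtrsim\log^2(KT)$. The upper bound comes from confidence intervals built by randomly perturbing the oracle's history. They need no eluder dimension, and they apply to conservative and knapsack constraints.

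## 1 Introduction

Constrained bandit algorithms have two layers. One estimates rewards and proposes actions, and the other enforces a constraint. Anonymous (n.d.) uses Thompson Sampling (TS) as the first layer for $m$-dimensional linear bandits with knapsack or conservative constraints. That work notes that its conservative bound loses a factor of $\sqrt m$ against Upper Confidence Bound (UCB) methods, and it leaves general reward classes open.

The layers interact because the second selects the data. The analysis of conservative bandits needs small regret *on the rounds that the safety check accepts* (Anonymous, n.d., Lemma 4.3). For a randomized learner, this depends on the check. Take two arms and a check that always rejects the better one. Gaussian TS never learns about that arm and keeps proposing the worse one with constant probability, so its regret on accepted rounds is linear. UCB soon stops proposing the worse arm, since its intervals are valid however the data are selected.

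Beyond linear models, the general efficient tool is a regression oracle, and reductions to regression explore by randomizing. We ask whether such an oracle can supply confidence intervals when someone else decides what is labelled. Our main results are as follows.

1. **Intervals from regression.** `PerturbCI` (Algorithm 1) attaches variances to the predictions of a weighted online regression oracle. They sum to $\tilde{\mathcal O}(R)$ over labelled points, and they control the error at unlabelled points (Theorem 3.1).
2. **The price of a filter.** `Filter-UCB` (Algorithm 2) has regret $\mathcal O(R\sqrt{KT/\log N})$ behind every filter, and no black-box algorithm does better (Theorems 4.1 and 4.2, Corollary 4.1).
3. **Weights are necessary.** With unit weights and labels in $[0,1]$, efficient black-box algorithms suffer linear regret (Theorem 4.2(b)).

## 2 Related Work

**Constrained Bandits.** Conservative bandits were introduced by Wu et al. (2016). Kazerouni et al. (2017) and Agrawal & Devanur (2016) gave linear UCB algorithms for conservative and knapsack constraints. For general classes, Slivkins et al. (2023), Deb et al. (2025) and Sarkar & Sinha (2026) build on SquareCB (Foster & Rakhlin, 2020), whose regret is $\mathcal O(\sqrt{KTR})$. These works design the constraint layer together with the sampling distribution, so our lower bound does not apply to them.

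**Confidence Intervals.** Intervals that always cover are governed by the eluder dimension (Russo & Van Roy, 2013), which can be exponential in $R$. Abbasi-Yadkori et al. (2012) convert online regression into confidence sets for linear models. The closest technique to ours is that of Foster et al. (2018), who compute intervals by giving a fictitious weighted example to an offline oracle. Their guarantees need distributional assumptions. The counterfactual bounds of Xu & Zeevi (2020) need i.i.d. contexts.

Average coverage goes back at least to Nychka (1988). Goldwasser et al. (2020) handle arbitrary test points in classification by abstaining, given an i.i.d. training sample.

**Exploration.** Perturbed histories and ensembles appear in Kveton et al. (2019) and Lu & Van Roy (2017). Chase & Mehalel (2024) give deterministic learners for apple tasting. The regularized algorithm of Neu et al. (2024) attains $\mathcal O(\sqrt{KT\log|\mathcal F|})$ regret and can also be run deterministically. Both keep explicit weights over the class, so neither is a black-box reduction.

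From these two works and Zhang (2022) we borrow the idea of giving extra weight to models that make untested predictions. Our accounting of the oracle's loss follows the view of an online learner as a market maker (Chen & Vaughan, 2010).

## 3 Confidence Intervals from Regression

Let $\mathcal F$ be a class of functions from $\mathcal Z$ to $[0,1]$ containing an unknown $f^*$. An *example* is a triple $(z,w,y)$ with a point $z$, a weight $w\in(0,1]$ and a real label $y$. Its loss $\ell(u)=w(u-y)^2$ must be at most $4$ on $[0,1]$. A *history* is a finite sequence of examples.

**Assumption 3.1 (Weighted Regression Oracle).** *The oracle maps each history $H$ to a predictor $p_H:\mathcal Z\to[0,1]$. For every history and every $f\in\mathcal F$,*
$$\sum_i\big[\ell_i(p_{H_{<i}}(z_i))-\ell_i(f(z_i))\big]\le R .$$

A *query* $(H,z)$ returns $p_H(z)$. We need the assumption only for histories of polynomial length. The losses are $1/8$-exp-concave. Hence exponential weights gives $R=8\log|\mathcal F|$, and Online Newton Step (Hazan et al., 2007) gives $R=\tilde{\mathcal O}(m)$ for bounded linear classes. The oracle of Foster & Rakhlin (2020) accepts only $w=1$ and $y\in[0,1]$. We call it *unweighted*.

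In each round $t\le T$, the learner publishes functions $\hat f_t$ and $v_t>0$. An adversary who knows $f^*$ and the entire past then picks *test points* $z_{t,1},\dots,z_{t,K}$. It may choose one of them, $z_t$, to be labelled. The label $r_t\in[0,1]$ satisfies $\mathbb E_t[r_t]=f^*(z_t)$, where $\mathbb E_t$ conditions on the past and on these choices. Terms involving $z_t$ are omitted in rounds without a label.

Throughout, $C$ and $c$ are absolute constants, which we have not optimized.

### 3.1 Algorithm

The *gain* of appending an example to $H$ is $\ell(p_H(z))-\ell(f^*(z))$. Gains are not observed, but along any history they total at most $R$.

For $0<|g|\le1$, a *nudge* of size $g$ at $z$ appends $(z,\,g^2,\,p+1/g)$, where $p$ is the current prediction at $z$. Its loss is $(g(u-p)-1)^2\le4$, and its gain is
$$2g\,(f^*(z)-p)-g^2(f^*(z)-p)^2. \tag{1}$$
For a sign $\xi\in\{\pm1\}$ and $0\le i\le k$, let $\mathrm{Push}(H,z,\xi,i)$ be $H$ followed by $i$ nudges of size $\xi/(8k)$ at $z$. The *sensitivity* of the oracle at $z$ is
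$$s_H(z)=\max_{\xi,\;0\le i\le k}\ \xi\,\big(p_{\mathrm{Push}(H,z,\xi,i)}(z)-p_H(z)\big)\in[0,1]. \tag{2}$$

**Algorithm 1: `PerturbCI`**

**Input:** $T,K,R$, a parameter $L\ge1$, and $\delta\in(0,1)$. Set
$$J=\lceil2e^{L+1}\log(4/\delta)\rceil,\quad \iota=\log(6J/\delta),\quad \Lambda=R+\iota,\quad \epsilon=\Lambda/T,\quad k=\lceil3\cdot10^6\Lambda/L\rceil .$$
Start with empty histories $H^0,\dots,H^J$ and weights $W^1=\dots=W^J=1$. In round $t$:

1. With $\sigma_t^j=s_{H^j}+(p_{H^j}-p_{H^0})^2$, publish
$$\hat f_t=p_{H^0},\qquad v_t=\epsilon+\frac{\sum_{j\ge1}W^j\sigma_t^j}{\sum_{j\ge1}W^j}.$$
2. Receive the test points and the label. Append $(z_t,1,r_t)$ to $H^0$.
3. For each $j\ge1$, multiply $W^j$ by $(1+\phi_t^j)\big(1-\sigma_t^j(z_t)/64\big)$, where
$$\phi_t^j=\frac\epsilon K\sum_{a}\frac{\sigma_t^j(z_{t,a})}{v_t(z_{t,a})}.$$
4. For each $j\ge1$, let $(\xi,i)$ attain (2) for $H^j$ at $z_t$, and set $h=\xi\big(\frac12-\frac i{8k}\big)$. Using fresh independent randomness, apply one of four moves to $H^j$, each with probability $1/4$.
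   - *Learn:* append $(z_t,1,r_t)$.
   - *Reverse:* apply $\mathrm{Push}(\cdot,z_t,\xi,i)$, then a nudge of size $-\xi/2$ at $z_t$.
   - *Hedge:* apply a nudge of size $h$ at $z_t$.
   - *Probe:* draw $a\in[K]$ and a sign $\zeta$ uniformly. With probability $\epsilon/v_t(z_{t,a})$, apply $\mathrm{Push}(\cdot,z_{t,a},\zeta,k)$.

In a round without a label, the first three moves do nothing. Each round uses $\mathcal O(KJk)$ queries, and histories have length at most $T(k+1)$.

*Reverse* turns sensitivity at a labelled point into gain, so the oracle cannot be sensitive there often. *Hedge* cancels its first-order error in expectation. *Probe* adds to the gain a random walk whose steps are the unseen errors at test points. Splitting the push into $k$ nudges makes the quadratic term in (1) negligible. Since the walk cannot rise far above $R$, its total variance must be small.

### 3.2 Error Bound for `PerturbCI`

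**Theorem 3.1 (Guarantee for `PerturbCI`).** *Under Assumption 3.1, against any adversary, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\sum_{a=1}^K\frac{\big(f^*(z_{t,a})-\hat f_t(z_{t,a})\big)^2}{v_t(z_{t,a})}\le C\,KT\,\frac\Lambda L
\qquad\text{and}\qquad\sum_{t=1}^Tv_t(z_t)\le C\Lambda,$$
*where $\Lambda=\mathcal O(R+L+\log(1/\delta))$.*

Let $I_t=[\hat f_t-\gamma v_t,\ \hat f_t+\gamma v_t]\cap[0,1]$ with $\gamma=\sqrt{KT/L}$. Since $|x|-\gamma v\le x^2/(4\gamma v)$, the theorem gives
$$\mathrm{Err}:=\sum_t|I_t(z_t)|+\sum_{t,a}\mathrm{dist}\big(f^*(z_{t,a}),I_t(z_{t,a})\big)\le C\Lambda\sqrt{KT/L}. \tag{3}$$

**Remark 3.1.** With $L=1$, a round takes $\tilde{\mathcal O}(KR)$ queries. The two inequalities then play the roles of the confidence ellipsoid and the elliptical potential lemma in linear bandits, with $R$ in place of $m$. Coverage holds on average: the intervals $\hat f_t\pm\sqrt{C\Lambda v_t/\beta}$ miss at most a $\beta$ fraction of the test points.

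*Proof.* The three lemmas below are proved in Appendix A. Using the histories at the start of round $t$, put $D_t^j=f^*-p_{H^j}$, $D_t=D_t^0$ and $s_t^j=s_{H^j}$. Define
$$U_t^0=\sum_{\tau\le t}D_\tau(z_\tau)^2,\qquad U_t^j=\sum_{\tau\le t}\big(D_\tau^j(z_\tau)^2+s_\tau^j(z_\tau)\big),\qquad V_t=\sum_{\tau\le t}\big(v_\tau(z_\tau)-\epsilon\big),$$
$$\Phi_t^j=\sum_{\tau\le t}\phi_\tau^j,\qquad q_t=\frac{\epsilon}{4K}\sum_a\frac{D_t(z_{t,a})^2}{v_t(z_{t,a})},\qquad Q_t=\sum_{\tau\le t}q_\tau .$$
Let $M_t^j$ be the sum of $\zeta D_\tau(z_{\tau,a})$ over the *Probe* pushes applied to $H^j$ up to round $t$. Under $\mathbb E_t$, the increments of $M^1,\dots,M^J$ are independent, symmetric and bounded by $1$. They share the variance $q_t\le1/4$.

**1. The oracle's regret limits every walk.**

**Lemma 3.1.** *With probability at least $1-\delta/2$, for all $t\le T$ and $j\in[J]$,*
$$U_t^0\le2\Lambda,\qquad M_t^j+U_t^j/8\le516\Lambda+\Phi_t^j+4Q_t/k .$$

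**2. The weights control the cost of probing.**

**Lemma 3.2.** *For all $t\le T$ and $j\in[J]$,*
$$\Phi_t^j+V_t/32\le4\Lambda+(U_t^j+U_t^0)/8 .$$

Let $A=600\Lambda$ and $\Gamma=8A^2/L$. Then $k\ge\Gamma/\Lambda$, so $4(\Gamma+1)/k\le8\Lambda$. Adding the two lemmas cancels $U_t^j$ and $\Phi_t^j$, and gives
$$M_t^j+V_t/32\le A\qquad\text{for all $j$, whenever }Q_t\le\Gamma+1. \tag{4}$$

**3. A large variance would push some walk too high.**

**Lemma 3.3.** *With probability at least $1-\delta/2$, both statements hold.*

*(i) If $Q_T\ge\Gamma$, then some $M^j$ exceeds $A$ no later than the first round with $Q_t\ge\Gamma$.*

*(ii) If $Q_T<\Gamma$, then $\frac1J\sum_jM_T^j\ge-2A$.*

Since $V_t\ge0$, part (i) and (4) force $Q_T<\Gamma$. The first sum in the theorem equals $4KQ_T/\epsilon$, which is at most $CKT\Lambda/L$. Averaging (4) over $j$ and using part (ii) gives $V_T\le96A$. The second sum is at most $V_T+\Lambda$. □

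## 4 Contextual Bandits Behind a Filter

In round $t$, an adversary picks a context $x_t$ and the learner proposes $a_t\in[K]$. A filter then accepts or rejects the proposal. It may know $f^*$ and the entire past, and the learner has no description of it.

If the proposal is accepted, the learner observes a reward in $[0,1]$ with conditional mean $f^*(x_t,a_t)$. Otherwise a baseline action is played. Let $\mathcal S_t$ be the set of accepted rounds up to $t$, and let $n_t=|\mathcal S_t|$.

**Definition 4.1 (Filtered Regret).**
$$\texttt{Reg}(t)=\sum_{\tau\in\mathcal S_t}\Big(\max_af^*(x_\tau,a)-f^*(x_\tau,a_\tau)\Big).$$

This is the quantity that the analysis of conservative bandits requires. The maximum includes actions that the filter would have rejected.

**Definition 4.2 (Black-Box Algorithm).** An *$N$-query algorithm* knows $K,T,R$ and the context space. It accesses $\mathcal F$ only through at most $N$ queries, on histories of length at most $N$. Its computation and randomness are otherwise unrestricted.

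### 4.1 Algorithm

**Algorithm 2: `Filter-UCB`**

For $i=0,1,\dots$, start Algorithm 1 with horizon $2^i$ and confidence $\delta/T$. Repeat the following until $2^i$ proposals have been accepted.

1. Observe $x_t$ and propose the action that maximizes the upper end of $I(x_t,a)$.
2. If it is accepted, run one round of Algorithm 1 with test points $(x_t,a)_{a\in[K]}$ and labelled point $(x_t,a_t)$.
3. If it is rejected, change nothing.

New randomness is drawn only after the filter has decided, so the filter cannot bias it.

### 4.2 Regret Bound for `Filter-UCB`

**Theorem 4.1 (Regret of `Filter-UCB`).** *Let $\bar\Lambda=R+L+\log(T/\delta)$ and $G=C\bar\Lambda\sqrt{K/L}$. Under Assumption 3.1, for any contexts and any filter, with probability at least $1-\delta$,*
$$\texttt{Reg}(t)\le G\sqrt{n_t}\qquad\text{for all }t\le T .$$
*The algorithm makes $\mathcal O(KT\bar\Lambda^2e^L)$ queries.*

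*Proof.* The accepted rounds of an epoch follow the protocol of Section 3, with the rejected rounds absorbed into the adversary's choice of points. An unfinished epoch can be completed arbitrarily, since all terms of (3) are nonnegative.

In an accepted round, the best action's mean exceeds the upper end of $I(x_t,a_t)$ by at most its distance from its own interval. That upper end exceeds $f^*(x_t,a_t)$ by at most the width plus the distance at $a_t$. An epoch therefore has regret at most $2\,\mathrm{Err}$. Apply (3) with a union bound, and sum over the epochs with $2^i\le n_t$. □

### 4.3 Lower Bound

**Theorem 4.2 (Price of a Filter).** *Let $K,N\ge2$ and $T\ge256$. For every $N$-query algorithm there are a class, an oracle satisfying Assumption 3.1, and a filter for which the following hold.*

*(a) If $R\ge768\log N$, then $\mathbb E\,\texttt{Reg}(T)\ge c\min\{T,\ R\sqrt{KT/\log N}\}$.*

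*(b) If the algorithm uses only unweighted examples and $R\ge192\log N\cdot\log(2KT)$, then $\mathbb E\,\texttt{Reg}(T)\ge cT$.*

**Corollary 4.1 (Minimax Rate).** *Let $K\ge2$, $T\ge256$ and $(CKTR)^4\le N\le e^{R/768}$. The minimax expected regret of $N$-query algorithms is*
$$\Theta\big(\min\{T,\ R\sqrt{KT/\log N}\}\big).$$

For the upper bound, take $L=\frac12\log N$ and $\delta=1/T$ in Theorem 4.1. Then $\bar\Lambda=\mathcal O(R)$, and both the number of queries and the history lengths are at most $N$.

**Remark 4.1.** The hard instances have fixed contexts, noiseless rewards and a fixed list of blocked actions. Without the filter, SquareCB has regret $\mathcal O(\sqrt{KTR})$ on them. The extra $\sqrt R$ resembles the variance inflation of linear TS (Hamidi & Bayati, 2020), although our theorem makes no claim about linear classes.

*Proof of Theorem 4.2.* Let $\theta=96\log N/R$, which is at most $1/8$ in both parts. Choose an integer $\nu\ge1$ and probabilities $\rho,\pi$ as follows:
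$$\text{(a)}\quad\nu=\Big\lfloor\min\Big\{\frac T{256},\frac1{128}\sqrt{\frac{R(K-1)T}\theta}\Big\}\Big\rfloor,\quad\pi=2\theta\rho;\qquad\text{(b)}\quad\nu=\Big\lfloor\frac T{256}\Big\rfloor,\quad\pi=\frac1{KT}.$$
In both parts $\rho=128\nu/((K-1)T)$. These choices satisfy
$$(K-1)\rho\le1/2,\qquad4\pi\le\rho,\qquad16\pi\nu\le R/4. \tag{5}$$

**1. A random instance.** Let $x_t=t$. Action $1$ is the baseline. It has reward $3/4$ and is always accepted. All other points $(t,a)$ are *risky*, and each is independently blocked with probability $1/2$. The filter rejects exactly the blocked points.

An unblocked risky point has $f^*=1/2$. A blocked one independently has $f^*=0,\frac12,1$ with probabilities $\frac\rho2,1-\rho,\frac\rho2$. Rewards equal their means, and $\mathcal F=\{f^*\}$.

**2. The oracle.** We first define a *blind* oracle, which does not depend on $f^*$. It predicts $3/4$ at baseline points. At each risky point it runs a separate exponentially weighted average of the constants $0,\frac12,1$, with rate $1/8$ and prior $\frac\pi2,1-\pi,\frac\pi2$.

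The real oracle answers a query $(H,z)$ as the blind one does, provided the blind regret against $f^*$ is at most $R-4$ on every prefix of $H$. Otherwise it answers $f^*(z)$. One example adds at most $4$ to the regret, so Assumption 3.1 holds.

For a fixed history, let $R_z(u)$ be the blind oracle's regret against the constant $u$ on the examples at $z$. The next lemma is proved in Appendix B.

**Lemma 4.1.** *Fix a history, unweighted in part (b), and a risky point $z$. Then $R_z(1/2)\le16\pi$. If $u$ takes the values $0,\frac12,1$ with probabilities $\frac q2,1-q,\frac q2$, where $q\in\{\rho/2,\rho\}$, then*
$$\mathbb E\exp\big(\theta R_z(u)/8\big)\le1 .$$

**3. The queries reveal nothing.** Run the algorithm with the blind oracle. Stop after round $T$, or as soon as $\nu$ risky proposals have been accepted.

This run depends on the instance only through which proposed points are blocked. Given its transcript, the values of $f^*$ at risky points are therefore independent. They equal $1/2$ at accepted points. They follow the law in Lemma 4.1 with $q=\rho$ at rejected points, and with $q=\rho/2$ at points never proposed.

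Condition on the transcript and fix a prefix of a queried history. By (5), accepted points contribute at most $R/4$ to its blind regret. By Lemma 4.1 and Markov's inequality, the other points contribute more than $R/2$ with probability at most $e^{-\theta R/16}=N^{-6}$. There are at most $N^2$ nonempty prefixes, and $3R/4\le R-4$. So the real run agrees with the stopped blind run except with probability $N^{-4}\le1/16$.

**4. The blind run has large regret.** If $\nu$ risky proposals are accepted, the regret is at least $\nu/4$.

Each risky proposal is rejected with probability $1/2$, so the expected number of rejections is at most $\nu\le T/256$. Except with probability $1/64$, there are at most $T/4$ of them. A run with fewer than $\nu$ accepted risky proposals then proposes the baseline in at least $T/2$ rounds.

Given the transcript, each such round independently contains an action of value $1$ with probability
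$$1-(1-\rho/4)^{K-1}\ge(K-1)\rho/8=16\nu/T .$$
The number of such rounds is binomial with mean at least $8\nu$. By Chebyshev's inequality it is below $\nu$ with probability at most $8/49$. Each of them costs $1/4$.

The three failure probabilities sum to less than $1/4$. Hence $\mathbb E\,\texttt{Reg}(T)\ge3\nu/16$ for the random instance, and so for some fixed instance. □

## 5 Conservative and Knapsack Constraints

Both constraints of Anonymous (n.d.) can now be enforced by a layer that the learner cannot inspect, for any class with a weighted oracle.

**Conservative Bandits.** Suppose the baseline action $b_t$ has mean at least $r_l>0$ and gap in $[\Delta_l,\Delta_h]$. For $\alpha\in(0,1]$, a safety check aims to keep the surplus
$$Z_t=\sum_{\tau\le t}\big[f^*(x_\tau,\text{action played})-(1-\alpha)f^*(x_\tau,b_\tau)\big]$$
nonnegative.

**Corollary 5.1.** *Suppose the check accepts whenever $Z_{t-1}\ge G\sqrt{n_{t-1}+1}$ and is otherwise arbitrary. With probability at least $1-\delta$, the regret of `Filter-UCB` over all $T$ rounds is at most*
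$$G\sqrt T+\frac{3G^2\Delta_h}{\alpha r_l(\Delta_l+\alpha r_l)} .$$

*Proof.* We argue as Kazerouni et al. (2017) do. Suppose $n$ acceptances and $n'$ rejections precede the last rejection. Theorem 4.1 gives
$$n'\alpha r_l+n(\Delta_l+\alpha r_l)-G\sqrt n\le G\sqrt n+G .$$
Maximizing over $n$ yields $n'\alpha r_l\le G+G^2/(\Delta_l+\alpha r_l)$. Each of the $n'+1$ rejections costs at most $\Delta_h$, and $\Delta_l+\alpha r_l\le1\le G$. □

**Bandits with Knapsacks.** Suppose there are $d$ resources with budget $B$ each, a null action, and an oracle for each mean consumption. Run Algorithm 1 separately for the reward and for each resource, with confidence $\delta/(2d+2)$. Following Cheung et al. (2022), show an external controller the upper ends for rewards and the lower ends for consumptions.

Let $E=C(R+L+\log(2d/\delta))\sqrt{KT/L}$, and assume $B\ge3E$. Let $\mathrm{OPT}$ be the value of the best fractional allocation in hindsight under the true means.

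**Corollary 5.2.** *Suppose that on every displayed sequence the controller respects the budget $B-2E$ and earns at least $\kappa\le1$ times the fractional optimum for that budget, minus $\beta$. Then for arbitrary contexts, with probability at least $1-\delta$, the true budgets hold and the mean reward collected is at least*
$$\kappa\,\mathrm{OPT}-\beta-(2+3\,\mathrm{OPT}/B)E .$$

*Proof.* By (3) and Azuma's inequality, each realized consumption exceeds its displayed total by at most $2E$. Under the displayed values, the optimal allocation uses at most $B+E$ of each resource and earns at least $\mathrm{OPT}-E$. Scaled by $1-3E/B$, it fits the budget $B-2E$. Finally, the controller's displayed reward exceeds its mean reward by at most $E$. □

## 6 Conclusion

A weighted online regression oracle contains enough information to quantify its own error at points that are never labelled. Random perturbations extract this information at a cost of $\sqrt{R/\log N}$ in regret, and no black-box method does better. Our intervals cover on average, so they do not certify any single action. Offline regression oracles and large structured action sets remain open.

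## Broader Impact Statement

This work is theoretical. Its average coverage guarantee should not be read as a safety guarantee for an individual decision.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

S. Agrawal and N. Devanur. Linear contextual bandits with knapsacks. *NeurIPS*, 2016.

Anonymous. Thompson sampling for constrained bandits. Manuscript, n.d.

Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

Y. Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. *EC*, 2010.

W. C. Cheung, W. Ma, D. Simchi-Levi, and X. Wang. Inventory balancing with online learning. *Management Science*, 2022.

R. Deb, M. Ghavamzadeh, and A. Banerjee. Conservative contextual bandits: Beyond linear representations. *ICLR*, 2025.

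D. Foster, A. Agarwal, M. Dudík, H. Luo, and R. Schapire. Practical contextual bandits with regression oracles. *ICML*, 2018.

D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

S. Goldwasser, A. Kalai, Y. Kalai, and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*, 2020.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

B. Kveton, C. Szepesvári, M. Ghavamzadeh, and C. Boutilier. Perturbed-history exploration in stochastic multi-armed bandits. *IJCAI*, 2019.

X. Lu and B. Van Roy. Ensemble sampling. *NeurIPS*, 2017.

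G. Neu, M. Papini, and L. Schwartz. Optimistic information-directed sampling. *COLT*, 2024.

D. Nychka. Bayesian confidence intervals for smoothing splines. *JASA*, 1988.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

A. Slivkins, K. Sankararaman, and D. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*, 2023.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

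# Supplementary Materials

## A Error Bound for `PerturbCI`

We use Ville's inequality in the following form. If an adapted sequence satisfies $\mathbb E_te^{X_t}\le1$ for all $t$, then with probability at least $1-e^{-x}$ all its partial sums are at most $x$.

**Proof of Lemma 3.1.**

*The unperturbed history.* Write $D=D_t(z_t)$. The real example has gain $X=D^2+2D(r_t-f^*(z_t))$. Hoeffding's lemma gives $\mathbb E_te^{-X}\le e^{-D^2/2}$. The gains total at most $R$, so $U_t^0\le2(R+\iota)$ for all $t$, except with probability $e^{-\iota}$.

*The gain of a push.* Fix $j\ge1$ and a point, and write $D^j$ and $s$ for $D_t^j$ and $s_t^j$ there. Put $\eta=1/(8k)$.

By (2), every prediction $p$ met during a push in direction $\xi$ satisfies $\xi D^j-s\le\xi(f^*-p)\le1$. The map $x\mapsto2\eta x-\eta^2x^2$ is increasing for $x\le1$. By (1) and $s^2\le s$, each nudge therefore gains at least
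$$2\eta(\xi D^j-s)-2\eta^2\big((D^j)^2+s\big).$$
A push of $i\le k$ nudges gains at least
$$\frac{i}{4k}\,\xi D^j-\frac9{32}s-\frac{(D^j)^2}{32k}. \tag{6}$$

*Moves at the labelled point.* The last nudge of *Reverse* is made at the prediction $p_{H^j}(z_t)+\xi s$. Its gain is
$$s-\xi D^j-\tfrac14(D^j-\xi s)^2\ \ge\ \tfrac12s-\xi D^j-\tfrac12(D^j)^2 .$$
With (1) and (6), the three moves gain at least
$$X_t=\begin{cases}(D^j)^2+2D^j\big(r_t-f^*(z_t)\big)&\text{for \textit{Learn}},\\[2pt]-2hD^j+\frac7{32}s-\frac{17}{32}(D^j)^2&\text{for \textit{Reverse}},\\[2pt]2hD^j-\frac14(D^j)^2&\text{for \textit{Hedge}}.\end{cases}$$
Set $X_t=0$ in all other cases. Let $u=(D^j)^2+s$ at $z_t$, with $u=0$ if there is no label.

The terms in $h$ cancel, so $\mathbb E_tX_t=7u/128$. In each case $|X_t|\le2\sqrt u$, so $\mathbb E_tX_t^2\le3u$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_te^{-X_t/128}\le1-\frac{4u}{128^2}\le\exp\Big(-\frac{u}{32\cdot128}\Big).$$
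Except with probability $e^{-\iota}$, for all $t$,
$$\sum_{\tau\le t}X_\tau\ge U_t^j/32-128\iota. \tag{7}$$

*Probes.* At a probed point, let $b=p_{H^j}-\hat f_t$, so that $D^j=D_t-b$. Let $y=\sigma_t^j+D_t^2/k\in[0,3]$. By (6), the push gains at least
$$\zeta D_t/4-Y_t,\qquad\text{where }Y_t=\zeta b/4+y/3 .$$
Set $Y_t=0$ if no probe is applied.

Averaging over the sign gives $\mathbb E_\zeta e^{Y_t}\le e^{b^2/32+y/3}\le e^{0.37y}\le1+y$. The point $z_{t,a}$ is probed with probability $\epsilon/(4Kv_t(z_{t,a}))$. Hence $\mathbb E_te^{Y_t}\le1+\phi_t^j/4+q_t/k$. Except with probability $e^{-\iota}$, for all $t$,
$$\sum_{\tau\le t}Y_\tau\le\Phi_t^j/4+Q_t/k+\iota. \tag{8}$$

*Combining the bounds.* Assumption 3.1, applied to $H^j$, gives
$$\sum_{\tau\le t}X_\tau+M_t^j/4-\sum_{\tau\le t}Y_\tau\le R .$$
Substitute (7) and (8), multiply by $4$, and use $4R+516\iota\le516\Lambda$. The total failure probability is at most $(2J+1)e^{-\iota}\le\delta/2$. □

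**Proof of Lemma 3.2.** Under the normalized weights, $\phi_t^j$ has mean at most $\epsilon$, and $\sigma_t^j(z_t)$ has mean $v_t(z_t)-\epsilon$. Since $(1+\phi)(1-x)\le1+\phi-x$ for $\phi,x\ge0$, after round $t$ we have
$$\log\sum_jW^j\le\log J+\epsilon t-V_t/64\le2\Lambda-V_t/64 .$$
Both $\phi_t^j$ and $\sigma_t^j$ lie in $[0,2]$. On that range $\log(1+\phi)\ge\phi/2$ and $\log(1-\sigma/64)\ge-\sigma/32$. Thus
$$\log W^j\ge\frac12\Phi_t^j-\frac1{32}\sum_{\tau\le t}\sigma_\tau^j(z_\tau).$$
Finally, $\sigma_\tau^j\le s_\tau^j+2(D_\tau^j)^2+2D_\tau^2$, so the last sum is at most $2(U_t^j+U_t^0)$. Compare the two displays and multiply by $2$. □

**Proof of Lemma 3.3.**

(i) Let $\lambda=L/A$, which is at most $1$ because $L\le\iota$. Define
$$P_t^j=\exp\big(\lambda M_t^j-\lambda^2Q_t/4\big).$$
By symmetry of the increments,
$$\mathbb E_te^{\lambda(M_t^j-M_{t-1}^j)}\ge1+\lambda^2q_t/2\ge e^{\lambda^2q_t/4}.$$
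So each $P^j$ is a submartingale that starts at $1$.

Stop at the first round in which $Q_t\ge\Gamma$ or $\max_jM_t^j>A$, or at $T$. Up to and including that round, $P_t^j\le\bar P:=e^{L+1}$. By conditional independence, the stopped product $\prod_j(\bar P-P_t^j)$ is a nonnegative supermartingale.

If (i) fails, then at the stopping time every $P^j$ is at most $e^{\lambda A-\lambda^2\Gamma/4}=e^{-L}\le1/2$. By Markov's inequality, this has probability at most
$$\Big(\frac{\bar P-1}{\bar P-1/2}\Big)^J\le e^{-J/(2\bar P)}\le\delta/4 .$$

(ii) Let $\bar M=\frac1J\sum_jM^j$ and $\lambda'=\log(4/\delta)/A\le1$. Independence and the bound $\cosh x\le1+x^2$ for $|x|\le1$ give
$$\mathbb E_te^{-\lambda'(\bar M_t-\bar M_{t-1})}\le e^{\lambda'^2q_t/J}.$$
Except with probability $\delta/4$, we have $-\bar M_T\le A+\lambda'Q_T/J$. If $Q_T<\Gamma$, the last term is at most $4A/(Le^{L+1})\le A$. □

## B Lower Bound

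**Proof of Lemma 4.1.** Let $\ell_z(u)$ be the total loss of the constant $u$ on the examples at $z$. Summing over those examples, put
$$\mu=\tfrac18\sum w\,(y-\tfrac12),\qquad\omega=\tfrac1{32}\sum w .$$
Then
$$\tfrac18\big(\ell_z(\tfrac12)-\ell_z(1)\big)=\mu-\omega,\qquad\tfrac18\big(\ell_z(\tfrac12)-\ell_z(0)\big)=-\mu-\omega .$$
By symmetry, assume $\mu\ge0$. Write $F=e^{-\omega}\cosh\mu$ and $F_\theta=e^{-\theta\omega}\cosh(\theta\mu)$.

The losses are $1/8$-exp-concave, so the telescoping bound for exponential weights gives
$$e^{R_z(1/2)/8}\le(1-\pi+\pi F)^{-1}.$$
In particular, $R_z(1/2)\le-8\log(1-\pi)\le16\pi$. For the second claim it remains to prove
$$1-q+qF_\theta\le(1-\pi+\pi F)^\theta. \tag{9}$$
By (5), we have $2\pi\le q\le1/2$.

*Case $F\le1$.* By concavity, $F_\theta\le F^\theta\le1-\theta(1-F)$. The left side of (9) is then at most $e^{-2\pi\theta(1-F)}$. This is at most the right side, because $e^{-2x}\le1-x$ on $[0,1/2]$.

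*Case $F>1$, part (a).* Choose $\mu_0\in(0,\mu]$ with $\cosh\mu_0=F$. The ratio $\cosh(\theta x)/\cosh^\theta x$ is nonincreasing for $x\ge0$, so $F_\theta\le\cosh(\theta\mu_0)$. It therefore suffices to show that
$$\psi(x)=\theta\log(1-\pi+\pi\cosh x)-\log(1-q+q\cosh\theta x)$$
is nonnegative for $x\ge0$. We have $\psi(0)=0$, and for $x>0$,
$$\frac{\psi'(x)}\theta=\Big(\frac{1-\pi}{\pi\sinh x}+\coth x\Big)^{-1}-\Big(\frac{1-q}{q\sinh\theta x}+\coth\theta x\Big)^{-1}.$$
This is nonnegative, since $\coth\theta x\ge\coth x$, $\sinh\theta x\le\theta\sinh x$, and $(1-q)/(q\theta)\ge1/(2\rho\theta)=1/\pi$.

*Case $F>1$, part (b).* Unweighted examples give $\mu\le2\omega$. The hypothesis on $R$ gives $(\pi/2)^\theta\ge e^{-1/2}$. The left side of (9) is at most $\max\{1,F_\theta\}$, and the right side is at least $\max\{1,(\pi F)^\theta\}$.

If $\theta\mu\le1$, then $F_\theta\le e^{-\theta\mu/2+\theta^2\mu^2/2}\le1$. If $\theta\mu>1$, then
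$$F_\theta\le\frac{1+e^{-2}}2\,e^{\theta(\mu-\omega)}\le(\pi/2)^\theta e^{\theta(\mu-\omega)}\le(\pi F)^\theta .$$
So (9) holds in every case. □
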